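\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Restricted strong convexity, error bound and quadratic growth compared:\\ Sharp convergence exponents and their dependence on dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex minimization, the restricted strong convexity, the global error bound and the quadratic growth are equivalent up to changes of constants. We ask how much long-run speed each of them guarantees. Denote their constants by $\nu,\kappa,\tau$. We show that the proximal gradient method with step size $1/\gamma$ reduces the squared distance to the solution set at the rate $\gamma/(\gamma+\sigma)$, where $\sigma=2\nu$, $\sqrt2\kappa$ and $\tau$ respectively, and that none of the factors $2,\sqrt2,1$ can be increased. We then study the role of the dimension $n$. On the line all three optimal factors equal $2$. For $n\geq2$ the first remains $2$, while the other two exceed $\sqrt2$ and $1$ by a positive amount of order $e^{-\Theta(n)}$; already in the plane the relative excess is at most $1.1\%$. The slow examples are smooth convex functions whose gradient iterates lie on a spiral.
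\end{abstract}

\textbf{Keywords:} restricted strong convexity, global error bound, quadratic growth property, proximal gradient method, worst-case linear convergence

\section{Introduction}
The restricted strong convexity (RSC), the global error bound (GEB) and the quadratic growth (QG) are three substitutes for strong convexity in proofs of linear convergence. The author of \cite{zhang2015revisited} showed that they are equivalent, both for differentiable convex functions and in extended versions based on the proximal gradient mapping; the equivalence of the last two extended versions is due to \cite{DL}. However, passing from one property to another changes the constant. The equivalence therefore leaves open whether the three properties guarantee the same speed.

To make this precise, run the proximal gradient method with step size $1/\gamma$ on a problem in $\RR^n$ that has one of the properties with constant $q\gamma$, where $q$ is small. In the worst case and in the long run, the squared distance to the solution set shrinks by a factor of about $1-cq$ per iteration. We call $c$ the convergence exponent of the property. For a convex quadratic function the three constants coincide and $c=2$. We prove that the same holds for all convex problems on the line, but that for $n\geq 2$
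$$c_n^{RSC}=2,\qquad c_n^{GEB}=\sqrt2+e^{-\Theta(n)},\qquad c_n^{QG}=1+e^{-\Theta(n)}.$$
Thus the three equivalent properties have three different exponents. For GEB and QG, quadratic functions are not the worst case, and the dimension-free exponent is attained in no fixed dimension.

The closest earlier results are upper bounds on the rate. Under QG, the factor $\gamma/(\gamma+\tau)$ was obtained in \cite{NNG} for the projected gradient method and in \cite{zhang2015revisited} for the proximal gradient method. Under the extended GEB, the authors of \cite{DL} obtained the factor $1-\kappa/(2\gamma)$, and converting to QG gives $\gamma/(\gamma+\kappa)$. Under RSC, the authors of \cite{ZC} obtained $1-\nu/L$ for the gradient method with step size $1/L$; the estimate in \cite[Section 3]{zhang2016new} approaches exponent $2$ only for steps much shorter than $1/L$. At the step size $1/L$, none of these bounds gives an exponent above $1$. For the related Polyak--{\L}ojasiewicz (PL) inequality, rates were sharpened in \cite{ZZ,KJH}, and the authors of \cite{CK} recently found the exact ones for step sizes up to $1/L$; there, quadratic functions are the worst case. Since $GEB(\kappa)$ gives the PL inequality with constant $\kappa/2$, this route again yields exponent $1$. To our knowledge, the exponent $\sqrt2$, the sharpness of the exponents $\sqrt2$ and $1$, and the dependence on dimension are new.

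Several of our tools come from elsewhere. The upper bounds use the refined descent lemma of \cite{ZZ}. Spirals have long been used in the study of steepest descent curves \cite{MP}, and building a smooth convex function from prescribed first-order data is the interpolation technique of \cite{THG}. Rotating worst-case trajectories appear for the heavy-ball method in \cite{GTD}, and the authors of \cite{PS} recently studied the asymptotic rate of Nesterov's method on strongly convex functions through measures on frequencies. Our choice of frequencies starts from an extremal function of \cite{Logan}.

Section 2 fixes the notation and defines the exponents. Section 3 proves the convergence bounds, and Section 4 constructs the slow examples. Section 5 combines the two. Auxiliary lemmas are collected in the Appendix.

\section{Notation and definitions}
We write $d(x,\mathcal Y)$ for the Euclidean distance from $x$ to a nonempty closed convex set $\mathcal Y\subseteq\RR^n$ and $[x]^+_{\mathcal Y}$ for the projection. For a proper closed convex function $h$, we let $\prox_h(x)=\arg\min_y\{h(y)+\frac12\|y-x\|^2\}$. Throughout, we consider
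\begin{equation}\label{prob}
\Min_{x\in\RR^n}\ \varphi(x):=f(x)+g(x),
\end{equation}
where $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and the solution set $\X$ is nonempty. The optimal value is $\varphi^*$. For a fixed $\gamma\geq L$, put
$$x^+=\prox_{g/\gamma}\Big(x-\frac1\gamma\nabla f(x)\Big),\qquad G(x)=\gamma(x-x^+).$$
Then $G$ is the proximal gradient mapping, and the proximal gradient method is $x_{k+1}=x_k^+$.

\subsection{The three properties}
\begin{definition}[\cite{zhang2015revisited}]
Let $\omega\in(0,+\infty]$ and $\Omega=\{y:\varphi(y)<+\infty,\ \varphi(y)\leq\varphi^*+\omega\}$. Problem \eqref{prob} obeys
\begin{description}
\item[(a)] $eRSC(\nu,\omega)$ if $\langle G(y),y-[y]^+_\X\rangle\geq\nu\, d^2(y,\X)$ for all $y\in\Omega$;
\item[(b)] $eGEB(\kappa,\omega)$ if $\|G(y)\|\geq\kappa\, d(y,\X)$ for all $y\in\Omega$;
\item[(c)] $eQG(\tau,\omega)$ if $\varphi(y)-\varphi^*\geq\frac\tau2 d^2(y,\X)$ for all $y\in\Omega$.
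\end{description}
When $g=0$ and $\omega=+\infty$, so that $G=\nabla f$, we write $RSC(\nu)$, $GEB(\kappa)$ and $QG(\tau)$.
\end{definition}

We always take $x_0\in\Omega$. The method does not increase $\varphi$, so all iterates stay in $\Omega$. An arbitrary trajectory enters $\Omega$ after finitely many steps \cite{BT}.

\subsection{Convergence exponents}
\begin{definition}
Let $P$ be one of RSC, GEB and QG, and let $0<q<1$. Denote by $\rho_n^P(q)$ the supremum of
$$\limsup_{k\to\infty}\ d(x_k,\X)^{2/k}$$
over all problems \eqref{prob} in $\RR^n$, all $\gamma\geq L$ and $\omega$ for which the extended property $P$ holds with constant $q\gamma$, and all $x_0\in\Omega$. The convergence exponent $c_n^P$ is any limit point of $(1-\rho_n^P(q))/q$ as $q\downarrow0$.
\end{definition}
Every statement about $c_n^P$ below holds for all such limit points.

\begin{remark}
Our convergence bounds are proved for the extended properties, and our slow examples have $g=0$ and $\omega=+\infty$. Hence the results also hold for the original (unconstrained) and the modified (constrained) versions in \cite{zhang2015revisited}.
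\end{remark}

\section{Convergence analysis}
In this section we write
$$D_k=d^2(x_k,\X),\qquad E_k=\frac2\gamma(\varphi(x_k)-\varphi^*),\qquad a_k=D_k-D_{k+1}-E_{k+1}.$$
Lemma \ref{beck} with $x=x_k$ and $y=[x_k]_\X^+$ gives $a_k\geq0$, and Lemma \ref{descent} gives
\begin{equation}\label{dec}
E_k-E_{k+1}\geq\frac{\|G(x_k)\|^2+\|G(x_{k+1})\|^2}{\gamma^2}.
\end{equation}
Both $D_k$ and $E_k$ are therefore nonincreasing, and summing $a_j\geq0$ yields
\begin{equation}\label{block}
D_{k+m}+mE_{k+m}\leq D_k,\qquad k\geq0,\ m\geq1.
\end{equation}

\subsection{Rates that do not depend on the dimension}
\begin{theorem}\label{free}
Suppose that \eqref{prob} obeys $eRSC(\nu,\omega)$, $eGEB(\kappa,\omega)$ or $eQG(\tau,\omega)$, and put $\sigma=2\nu$, $\sigma=\sqrt2\kappa$ or $\sigma=\tau$ accordingly. If $\sigma\leq\gamma$, then
$$d^2(x_k,\X)\leq4\Big(\frac{\gamma}{\gamma+\sigma}\Big)^kd^2(x_0,\X),\qquad k\geq0.$$
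\end{theorem}
\begin{proof}
Let $s=\sigma/\gamma$ and $m=\lceil1/s\rceil$. We have
\begin{equation}\label{24}
2\leq(1+s)^m\leq4.
\end{equation}
Indeed, the first inequality is Bernoulli's. For the second, either $m=s=1$, or $m\geq 2$ and $(1+s)^m\leq(\frac m{m-1})^m\leq4$. In the three cases, define respectively
$$V_k=D_k+E_k,\qquad V_k=D_k+\frac{E_k}s,\qquad V_k=D_k.$$
By \eqref{block}, in each case
\begin{equation}\label{sandwich}
V_{k+m}\leq D_k\leq V_k.
\end{equation}
We claim that $(1+s)V_{k+1}\leq V_k$.

Under eRSC, expanding $\|x_k-[x_k]_\X^+-G(x_k)/\gamma\|^2$ and using \eqref{dec}, we get
$$D_{k+1}\leq(1-s)D_k+\frac{\|G(x_k)\|^2}{\gamma^2}\leq(1-s)D_k+E_k-E_{k+1}.$$
Thus $V_{k+1}\leq V_k-sD_k$. Since $a_k\geq0$ means $D_k\geq V_{k+1}$, the claim follows.

Under eGEB, \eqref{dec} gives $E_k-E_{k+1}\geq\frac{s^2}2(D_k+D_{k+1})\geq s^2D_{k+1}$. Hence
$$V_k\geq(a_k+D_{k+1}+E_{k+1})+\frac{E_{k+1}}s+sD_{k+1}=a_k+(1+s)V_{k+1}.$$
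Under eQG we have $E_{k+1}\geq sD_{k+1}$. So in both of these cases
\begin{equation}\label{slack}
V_k\geq(1+s)V_{k+1}+a_k,
\end{equation}
which proves the claim.

For $k\geq m$ we obtain $D_k\leq V_k\leq(1+s)^{m-k}V_m\leq4(1+s)^{-k}D_0$. For $k<m$ the bound follows from $D_k\leq D_0$ and \eqref{24}.
\end{proof}

\begin{remark}
The eQG case is the known rate of \cite{NNG,zhang2015revisited}; it is included because \eqref{slack} is needed next. The condition $\sigma\leq\gamma$ can always be met by decreasing the constant of the property.
\end{remark}

\subsection{A strict gain in every fixed dimension}
Under eGEB or eQG, a trajectory that nearly attains the rate of Theorem \ref{free} must keep turning into new directions. In $\RR^n$ this cannot go on for long.

\begin{theorem}\label{gain}
Suppose that \eqref{prob} obeys $eGEB(\kappa,\omega)$ or $eQG(\tau,\omega)$, and put $\sigma=\sqrt2\kappa$ or $\sigma=\tau$ accordingly. If $\sigma\leq\gamma$, then with $\delta=e^{-900n}$,
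$$d^2(x_k,\X)\leq5\Big(\frac{\gamma}{\gamma+\sigma}\Big)^{(1+\delta)k}d^2(x_0,\X),\qquad k\geq0.$$
\end{theorem}
\begin{proof}
Keep $s$, $m$ and $V_k$ from the previous proof, and set
$$r=(1+s)^{-m}\in\Big[\frac14,\frac12\Big],\qquad M=610n,\qquad N=Mm,\qquad\epsilon=\frac{4^{-M}}{12M}.$$
We claim that
\begin{equation}\label{window}
V_{k+N}\leq(1-\epsilon)(1+s)^{-N}V_k,\qquad k\geq0.
\end{equation}
Every iterate can serve as a starting point, so it suffices to treat $k=0$. Suppose that \eqref{window} fails for $k=0$. Then $V_0>0$, and iterating \eqref{slack} gives
\begin{equation}\label{tight}
A:=\sum_{j<N}a_j\leq\epsilon V_0,\qquad(1-\epsilon)V_0\leq(1+s)^kV_k\leq V_0\quad(0\leq k\leq N).
\end{equation}

Let $\bar x=[x_0]^+_\X$ and $0\leq k<l\leq N$. Summing Lemma \ref{beck} along the iterates, first with $y=\bar x$ and then with $y=x_l$, we get
\begin{align*}
\|x_l-\bar x\|^2&\leq D_0-\sum_{j=1}^lE_j\leq D_l+A,\\
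\|x_k-x_l\|^2&\geq\sum_{j=k+1}^l(E_j-E_l)\geq D_k-D_l-A-(l-k)E_l.
\end{align*}
The first bound also holds with $k$ in place of $l$. Therefore
\begin{equation}\label{inner}
2\langle x_k-\bar x,x_l-\bar x\rangle\leq2D_l+3A+(l-k)E_l.
\end{equation}

Consider the $M$ vectors $y_i=x_{im}-\bar x$, $0\leq i<M$. By \eqref{sandwich} and \eqref{tight},
$$\|y_i\|^2\geq D_{im}\geq V_{(i+1)m}\geq(1-\epsilon)r^{i+1}V_0\geq\frac{r^iV_0}8.$$
For $j\geq1$ we also have $D_{jm}\leq r^jV_0$, and $mE_{jm}\leq D_{(j-1)m}\leq4r^jV_0$ by \eqref{block}. Thus \eqref{inner} gives
$$\langle y_i,y_j\rangle\leq\Big((1+2(j-i))r^j+\frac32\epsilon\Big)V_0,\qquad i<j.$$
Let $\Gamma$ be the Gram matrix of the unit vectors $y_i/\|y_i\|$. Since $12\epsilon4^M=1/M$, we obtain
$$\Gamma_{ij}\leq8(1+2|i-j|)\,2^{-|i-j|/2}+\frac1M,\qquad i\neq j.$$
Now $\sum_{l\geq1}(1+2l)2^{-l/2}=9+7\sqrt2$, so the positive entries in each row of $\Gamma$ sum to at most $2+16(9+7\sqrt2)<305$. The sum of all entries of a Gram matrix is nonnegative. Hence $\sum_{i,j}|\Gamma_{ij}|<610M$. As $\Gamma$ has rank at most $n$ and $|\Gamma_{ij}|\leq1$, the Cauchy--Schwarz inequality for its eigenvalues yields
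$$M^2=(\operatorname{tr}\Gamma)^2\leq n\sum_{i,j}\Gamma_{ij}^2<610nM=M^2.$$
This contradiction proves \eqref{window}.

We have $\delta\leq\epsilon/(2M)$ and $\ln(1+s)\leq2/m$, so $\delta\ln(1+s)\leq\epsilon/N$. By \eqref{window} and \eqref{slack},
$$V_{m+k}\leq(1-\epsilon)^{\lfloor k/N\rfloor}(1+s)^{-k}V_m\leq e^\epsilon(1+s)^{-(1+\delta)k}D_0.$$
Together with \eqref{24} and $e^\epsilon4^{1+\delta}\leq5$, this proves the theorem for indices at least $m$. For smaller indices use $D_k\leq D_0$.
\end{proof}

\subsection{Dimension one}
\begin{theorem}\label{line}
Let $n=1$. Then $eGEB(\kappa,\omega)$ implies $eRSC(\kappa,\omega)$, and $eQG(\tau,\omega)$ implies
$$\limsup_{k\to\infty}\ d(x_k,\X)^{2/k}\leq\exp\Big(-\frac{2\tau}{\gamma+\tau}\Big).$$
\end{theorem}
\begin{proof}
On the line, the map $x\mapsto x^+$ is a composition of two nondecreasing $1$-Lipschitz maps, and its fixed point set is $\X$. Hence $y^+$ lies between $y$ and $[y]_\X^+$. So $G(y)$ has the sign of $y-[y]_\X^+$, which proves the first assertion.

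For the second, put $s=\tau/\gamma$. We may assume that no iterate lies in $\X$ and, after a reflection and a translation, that $x_k>0=\max\X$. The steps $u_k=x_k-x_{k+1}$ are positive and nonincreasing. For $k\geq1$, the number $\gamma u_{k-1}+f'(x_k)-f'(x_{k-1})$ belongs to $\partial\varphi(x_k)$ and is at most $\gamma u_{k-1}$. Thus $\varphi(x_k)-\varphi(x_{k+1})\leq\gamma u_{k-1}u_k$. Put $P_k=\sum_{j\geq k}u_{j-1}u_j$. Since $\varphi(x_k)\to\varphi^*$ by \eqref{block}, the eQG property gives
\begin{equation}\label{P}
sx_k^2\leq2P_k\leq2u_{k-1}x_k.
\end{equation}
For $v>0$ define
$$W_k(v)=\ln v+s\Big(\frac{2x_k}v-\frac{P_k}{v^2}\Big).$$
By \eqref{P}, $v^3W_k'(v)=v^2-2sx_kv+2sP_k\geq(v-sx_k)^2\geq0$. Therefore
$$W_{k+1}(u_k)\leq W_{k+1}(u_{k-1})=W_k(u_{k-1})-s\frac{u_k}{u_{k-1}}\leq W_k(u_{k-1})-s-s\ln\frac{u_k}{u_{k-1}}.$$
Also by \eqref{P}, $0\leq W_k(u_{k-1})-\ln u_{k-1}\leq4$. Summing over $k=1,\dots,N$, we get
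$$(1+s)\ln(u_N/u_0)\leq4-sN.$$
Finally $x_{N+1}\leq2u_N/s$ by \eqref{P}, and the assertion follows.
\end{proof}

\section{Sharpness analysis}
We now construct a single function that has all three properties and is slow with respect to each of them. The iterates will lie on a spiral whose frequencies are described by a measure. For a probability measure $\mu$ on $[0,\infty)$, put
$$C_\mu(u)=\int\cos(\alpha u)\,d\mu(\alpha),\qquad I_\mu(t)=\int_0^te^{-u}\big(C_\mu(u)-e^{-u}\big)\,du.$$

\begin{definition}
A finitely supported probability measure $\mu$ on $[0,\infty)$ is admissible if, for some $\beta>0$,
$$I_\mu(t)\geq\beta(1-e^{-t})^2,\qquad\forall t\geq0.$$
Its dimension is twice the number of its positive atoms, plus one if $0$ is an atom.
\end{definition}

\begin{theorem}\label{spiral}
There is an absolute constant $a>0$ with the following property. For each $n\geq2$ there are $\eta_n\leq\min\{0.011,e^{-an}\}$ and $s_n>0$ such that, whenever $0<\sigma\leq s_n\gamma$, some convex function $f:\RR^n\to\RR$ with $\gamma$-Lipschitz gradient and unique minimizer $0$ obeys
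$$RSC(\sigma/2),\qquad GEB(\sigma/\sqrt2),\qquad QG(\sigma),$$
and the iterates $x_{k+1}=x_k-\frac1\gamma\nabla f(x_k)$ from some $x_0\neq0$ satisfy
$$\|x_k\|^2\geq\Big(\frac\gamma{\gamma+\sigma}\Big)^{(1+\eta_n)k}\|x_0\|^2,\qquad k\geq0.$$
\end{theorem}
\begin{proof}
Let $\mu$ be admissible of dimension at most $n$, with atoms $\alpha_j$ and weights $\mu_j$. We show that any $\eta_n>2I_\mu(\infty)$ works. Lemmas \ref{plane} and \ref{high} then give the stated bound on $\eta_n$.

\emph{Step 1: the spiral.} Define $F$ and $p_j$ by
$$\frac1F=1+2I_\mu(\infty)=\sum_j\frac{2\mu_j}{1+\alpha_j^2},\qquad p_j=\frac{2F\mu_j}{1+\alpha_j^2}.$$
Then $0<F<1$ and $\sum_jp_j=1$. Use one complex coordinate for each positive atom and one real coordinate for an atom at $0$, and pad with zeros, to define curves in $\RR^n$ by
$$z(t)=\big(\sqrt{p_j}\,e^{-(1+\mathrm i\alpha_j)t}\big)_j,\qquad v(t)=-z'(t),\qquad t\in\RR.$$
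Put $z(\infty)=0$. Direct computation gives
$$\|z(t)\|^2=e^{-2t},\qquad\|v(t)\|^2=2Fe^{-2t},\qquad\langle v(0),v(t)\rangle=2Fe^{-t}C_\mu(t).$$
Consequently
\begin{equation}\label{gap}
F\|z(t)\|^2-F\|z(0)\|^2-\langle v(0),z(t)-z(0)\rangle=2FI_\mu(t),
\end{equation}
since both sides vanish at $0$ and have the same derivative. For $t<0$, the bound $C_\mu\leq1$ gives $I_\mu(t)\geq\frac12(1-e^{-t})^2$. Hence \eqref{gap} is at least $\beta'(1-e^{-t})^2$ on all of $\RR$, for some $\beta'>0$.

\emph{Step 2: a chord as a subgradient.} For small $\theta>0$ set
$$\lambda=\frac{\langle z(-\theta)-z(0),v(0)\rangle}{\|v(0)\|^2}=\theta+O(\theta^2),\qquad\xi=\frac{z(-\theta)-z(0)}\lambda-v(0).$$
Then $\xi\perp v(0)$ and $\|\xi\|=O(\theta)$. There is a constant $B$, depending only on $\mu$, such that
$$|\langle\xi,z(t)-z(0)\rangle|\leq B\|\xi\|(1-e^{-t})^2,\qquad\forall t\in\RR.$$
For $|t|\leq1$ this follows from Taylor's formula and $\xi\perp z'(0)$. For $|t|\geq1$ it follows from $\|z(t)-z(0)\|\leq1+e^{-t}$. So, for small $\theta$, the left side of \eqref{gap} stays nonnegative when $v(0)$ is replaced by $v(0)+\xi$. Shifting the parameter by $r$ acts on the spiral as $e^{-r}$ times an orthogonal map. We conclude that, for all $r\in\RR$ and $t\in\RR\cup\{\infty\}$,
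\begin{equation}\label{support}
F\|z(t)\|^2\geq F\|z(r)\|^2+\Big\langle\frac{z(r-\theta)-z(r)}\lambda,\ z(t)-z(r)\Big\rangle.
\end{equation}

\emph{Step 3: a convex function through the spiral.} The set $K=\{(z(t),F\|z(t)\|^2):t\in[0,\infty]\}$ is compact, and hence so is $\conv K$. Thus
$$h(y)=\min\{\zeta:(y,\zeta)\in\conv K\},\qquad\min\emptyset=+\infty,$$
is proper, closed and convex. By Jensen's inequality $h\geq F\|\cdot\|^2$, with equality at $z(t)$ for $t\in[0,\infty]$. By \eqref{support}, $(z(r-\theta)-z(r))/\lambda\in\partial h(z(r))$ for $r\geq0$. In particular,
\begin{equation}\label{orbit}
\prox_{\lambda h}(z(k\theta))=z((k+1)\theta),\qquad k\geq0.
\end{equation}

We next show that
\begin{equation}\label{ebh}
\|w\|\geq\sqrt{2F}\,\|y\|\qquad\text{whenever }w\in\partial h(y).
\end{equation}
Write $(y,h(y))$ as a convex combination, with positive weights, of points of $K$ with parameters $t_i$. The function
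$$\psi(t)=Fe^{-2t}-h(y)-\langle w,z(t)-y\rangle$$
is nonnegative on $[0,\infty]$, and the same combination of the values $\psi(t_i)$ is zero. Hence every $t_i$ minimizes $\psi$. If $t_i$ is finite, then $\psi'(t_i)\geq0$, that is, $\langle w,v(t_i)\rangle\geq2Fe^{-2t_i}$. The Cauchy--Schwarz inequality gives $\|w\|\geq\sqrt{2F}\|z(t_i)\|$, which is trivially true for $t_i=\infty$ as well. Since $\|y\|\leq\max_i\|z(t_i)\|$, we obtain \eqref{ebh}.

\emph{Step 4: smoothing.} Let $f(x)=\min_y\{h(y)+\frac1{2\lambda}\|x-y\|^2\}$ be the Moreau envelope of $h$. It is convex and its gradient is $\frac1\lambda$-Lipschitz. Moreover, $\nabla f(x)=(x-y)/\lambda\in\partial h(y)$ for $y=\prox_{\lambda h}(x)$; see \cite[Chapter 12]{BC}. Clearly $f(0)=0$. From $h\geq F\|\cdot\|^2$ and \eqref{ebh} we get
$$f(x)\geq\frac F{1+2F\lambda}\|x\|^2,\qquad\|x\|\leq\Big(\frac1{\sqrt{2F}}+\lambda\Big)\|\nabla f(x)\|.$$
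Put $\sigma=2F/(1+2\lambda)$. Since $F<1$, these inequalities imply $QG(\sigma)$ and $GEB(\sigma/\sqrt2)$. The inequality $\langle\nabla f(x),x\rangle\geq f(x)$ then gives $RSC(\sigma/2)$.

By \eqref{orbit}, the gradient method with $\gamma=1/\lambda$ and $x_0=z(0)$ produces $x_k=z(k\theta)$, so $\|x_k\|^2=e^{-2k\theta}$. The ratio $s=\sigma/\gamma=2F\lambda/(1+2\lambda)$ is a positive continuous function of small $\theta>0$, and it tends to $0$ with $\theta$. It therefore takes all sufficiently small positive values. Moreover,
$$\lim_{\theta\downarrow0}\frac{2\theta}{\ln(1+s)}=\frac1F=1+2I_\mu(\infty)<1+\eta_n.$$
This gives the required bound for all small $s$. Multiplying $f$ by a positive constant produces any prescribed $\gamma$ without changing $s$ or the iterates.
\end{proof}

\begin{remark}
The same function serves for the three properties. So assuming all of them together guarantees, uniformly in $n$, no more than $\sigma=\max\{2\nu,\sqrt2\kappa,\tau\}$. The construction has kinks that are smoothed only to first order. This is to be expected, since for $C^2$ functions the constants of these properties agree locally up to arbitrarily small losses \cite{RB}.
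\end{remark}

\section{Comparison of the three properties}
\begin{theorem}\label{main}
We have $c_n^{RSC}=2$ for every $n$, and $c_1^{GEB}=c_1^{QG}=2$. There is an absolute constant $a>0$ such that, for every $n\geq2$, the numbers
$$\frac{c_n^{GEB}}{\sqrt2}-1\qquad\text{and}\qquad c_n^{QG}-1$$
both lie between $e^{-900n}$ and $\min\{0.011,e^{-an}\}$.
\end{theorem}
\begin{proof}
The function $\frac{q\gamma}2\|x\|^2$ has all three properties with constant $q\gamma$. Hence $\rho_n^P(q)\geq(1-q)^2$, and every exponent is at most $2$. Theorem \ref{free} gives $\rho_n^{RSC}(q)\leq(1+2q)^{-1}$ for small $q$, so $c_n^{RSC}=2$. Theorem \ref{line} then settles $n=1$.

Let $n\geq2$. Put $s=\sqrt2q$ if $P$ is GEB, and $s=q$ if $P$ is QG. For small $q$, Theorems \ref{gain} and \ref{spiral} give
$$(1+s)^{-(1+\eta_n)}\leq\rho_n^P(q)\leq(1+s)^{-(1+e^{-900n})}.$$
Letting $q\downarrow0$ completes the proof.
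\end{proof}

\begin{remark}
Theorem \ref{main} describes the ill-conditioned regime $q\to0$. It does not give $\rho_n^P(q)$ exactly for a fixed $q$, nor the exact values of $c_n^{GEB}$ and $c_n^{QG}$ for a fixed $n\geq2$. We have not tried to optimize the constants $900$ and $a$.
\end{remark}

\section{Appendix}
The first lemma is the basic inequality for the proximal gradient step, written in terms of distances.

\begin{lemma}[Lemma 2.3, \cite{BT}]\label{beck}
For all $x\in\RR^n$ and all $y$ with $\varphi(y)<+\infty$,
$$\frac2\gamma\big(\varphi(x^+)-\varphi(y)\big)\leq\|x-y\|^2-\|x^+-y\|^2.$$
\end{lemma}

\begin{lemma}[Lemma 3.1, \cite{ZZ}]\label{descent}
For all $x$ with $\varphi(x)<+\infty$,
$$\varphi(x)-\varphi(x^+)\geq\frac1{2\gamma}\big(\|G(x)\|^2+\|G(x^+)\|^2\big).$$
\end{lemma}
\begin{proof}
We recall the argument. Let $H=G(x)+\nabla f(x^+)-\nabla f(x)$, so that $H-\nabla f(x^+)\in\partial g(x^+)$. Add the corresponding subgradient inequality for $g$ to the standard inequality
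$$f(x)\geq f(x^+)+\langle\nabla f(x^+),x-x^+\rangle+\frac1{2\gamma}\|\nabla f(x)-\nabla f(x^+)\|^2.$$
This gives
$$\varphi(x)-\varphi(x^+)\geq\frac1\gamma\langle H,G(x)\rangle+\frac1{2\gamma}\|H-G(x)\|^2=\frac1{2\gamma}\big(\|G(x)\|^2+\|H\|^2\big).$$
Since $x^+=\prox_{g/\gamma}(x^++(H-\nabla f(x^+))/\gamma)$ and $\prox_{g/\gamma}$ is nonexpansive, $\|G(x^+)\|\leq\|H\|$.
\end{proof}

The last two lemmas supply the admissible measures. Both use the following observation.
\begin{quote}
$(*)$ Suppose that $C_\mu$ is smooth, is positive and log-concave on $[0,u_0)$, and vanishes at $u_0$. Then $C_\mu(u)-e^{-u}$ changes sign exactly once on $(0,u_0]$, from positive to negative.
\end{quote}
Indeed, $\ln C_\mu(u)+u$ is concave, vanishes at $0$ with derivative $1$, and tends to $-\infty$ as $u\uparrow u_0$.

\begin{lemma}\label{plane}
The unit mass $\mu$ at $\alpha=0.99$ is admissible of dimension $2$, and $2I_\mu(\infty)<0.011$.
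\end{lemma}
\begin{proof}
We have $I_\mu(\infty)=\frac1{1+\alpha^2}-\frac12\in(0.005,0.0051)$ and
$$I_\mu(t)=I_\mu(\infty)+\frac{e^{-2t}}2-J(t),\qquad J(t)=\frac{e^{-t}(\cos\alpha t-\alpha\sin\alpha t)}{1+\alpha^2}.$$
Let $T=3\pi/(2\alpha)$. Since $J'(t)=-e^{-t}\cos\alpha t$, the local maxima of $J$ occur at $\alpha t\in\frac{3\pi}2+2\pi\mathbb Z$, where $J(t)=\alpha e^{-t}/(1+\alpha^2)$. Hence, for $t\geq T$,
$$J(t)\leq J(T)\leq\tfrac12e^{-3\pi/2}<0.0045,$$
and so $I_\mu>0$ on $[T,\infty]$. By $(*)$, and because $\cos\alpha u\leq0$ on $[\pi/(2\alpha),T]$, the function $I_\mu$ first increases and then decreases on $[0,T]$. Thus it is positive on $(0,T]$ too. Finally, $I_\mu(t)/(1-e^{-t})^2\to\frac12$ as $t\downarrow0$. This ratio is therefore continuous and positive on $[0,\infty]$, and so bounded away from zero.
\end{proof}

\begin{lemma}\label{high}
There are absolute constants $B_0,a_0>0$ such that, for every $\ell\geq1$, some admissible measure $\mu$ of dimension $2\ell+1$ satisfies $I_\mu(\infty)\leq B_0e^{-a_0\ell}$.
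\end{lemma}
\begin{proof}
Consider Logan's function \cite{Logan}
$$\Lambda(u)=\frac\pi2\int_0^1\sin(\pi\alpha)\cos(\alpha u)\,d\alpha=\frac{\cos^2(u/2)}{1-u^2/\pi^2}=\Big(1-\frac{u^2}{\pi^2}\Big)\prod_{j\geq1}\Big(1-\frac{u^2}{(2j+1)^2\pi^2}\Big)^2.$$
It is positive and log-concave on $[0,\pi)$ and nonpositive on $[\pi,\infty)$. The integral $\int_0^\infty e^{-u}\Lambda(bu)\,du$ is continuous in $b$, equals $1$ at $b=0$, and tends to $0$ as $b\to\infty$. Fix $b>0$ for which it equals $\frac12$. Let $\mu_*$ have density $\frac\pi{2b}\sin(\pi\alpha/b)$ on $[0,b]$, so that $C_{\mu_*}(u)=\Lambda(bu)$. By $(*)$, the function $I_{\mu_*}$ first increases from $0$ and then decreases to $I_{\mu_*}(\infty)=0$. In particular, $I_{\mu_*}\geq0$ on $[0,\infty]$.

Apply Gaussian quadrature \cite[Section 3.4]{Szego} to the image of $\mu_*$ under $\alpha\mapsto\alpha^2$. It gives a probability measure $\tilde\mu$ with $\ell$ atoms in $(0,b)$ that has the same moments of orders $0,2,\dots,4\ell-2$ as $\mu_*$. Put $R=4\ell/(e^2b)$. By Taylor's formula and $(4\ell)!\geq(4\ell/e)^{4\ell}$,
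$$|C_{\tilde\mu}(u)-C_{\mu_*}(u)|\leq\frac{2(bu)^{4\ell}}{(4\ell)!}\leq2e^{-4\ell}\frac uR,\qquad0\leq u\leq R.$$
For $u>R$ the difference is at most $2$. Since $\int_0^tue^{-u}du\leq(1-e^{-t})^2$, it follows that, for all $t\geq0$,
$$|I_{\tilde\mu}(t)-I_{\mu_*}(t)|\leq\varepsilon(1-e^{-t})^2,\qquad\varepsilon:=\frac{2e^{-4\ell}}R+\frac{2e^{-R}}{(1-e^{-R})^2}.$$
Let $\delta_0$ be the unit mass at $0$, for which $I_{\delta_0}(t)=\frac12(1-e^{-t})^2$. Put $\mu=(\tilde\mu+4\varepsilon\delta_0)/(1+4\varepsilon)$. As $I_\mu$ is affine in $\mu$,
$$\varepsilon(1-e^{-t})^2\leq(1+4\varepsilon)I_\mu(t)\leq I_{\mu_*}(t)+3\varepsilon(1-e^{-t})^2.$$
Thus $\mu$ is admissible of dimension $2\ell+1$, and $I_\mu(\infty)\leq3\varepsilon$. Since $b$ is an absolute constant, $\varepsilon$ decays exponentially in $\ell$.
\end{proof}

\end{document}
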